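\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\diag}{diag}
\newcommand{\J}{\mathcal{J}}
\newcommand{\pf}{\noindent\textbf{\emph{Proof:}} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{Exact Noise Gain Limits for Estimation of LTI Systems under Attacks on a Fixed Set of Actuators and Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much noise an estimator can reject in a discrete-time Linear Time Invariant (LTI) system when a fixed but unknown set of actuators and sensors carries unbounded attacks. We assume that the Unknown Input Observers (UIOs) used by existing multi-observer schemes exist, that the process noise excites every mode, and that the measurement noise is nondegenerate. An estimator has one root-mean-square noise gain for each admissible attack set. We characterize exactly the closure of the set of gain vectors attained by deterministic causal estimators, linear or not. Every vector in this region is attained, up to an arbitrarily small margin, by a finite-dimensional multi-observer that needs no bound on the noise or the attack. Finitely many linear matrix inequalities approximate the region to any relative accuracy. We also find the best attack-free gain compatible with resilience, and show that the optimal worst-case gain is at most $\sqrt{3/2}$ times the largest optimal UIO gain in the bank. This constant is sharp, and no reverse inequality holds.
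\end{abstract}

\section{Introduction}
A controller that communicates over a network must allow for an adversary who alters some of its commands and measurements. It must also cope with ordinary noise, and the two difficulties interact. An attack can hide in the noise, and noise can make a healthy channel look compromised. A designer therefore needs to know how accurately the state can be estimated under attack, and how much accuracy this protection costs when no attack takes place.

The noise-free problem is well understood \cite{Fawzi,Pasqualetti}. Banks of observers are used against sensor attacks in \cite{Chong}. Yang, Murguia, Kuijper, and Ne\v{s}i\'{c} \cite{Yang,Yang2} treat $q$ attacked actuators with Unknown Input Observers (UIOs) for sets of $q$ and $2q$ actuators, and prove exponential convergence without noise. Error bounds under sensor attacks are given in \cite{Pajic} for bounded noise and in \cite{Mishra} for Gaussian noise. Two works are closest to ours. Nakahira and Mo \cite{Nakahira} bound the error energy under sensor attacks when a bound on the noise energy is known. Their bound contains a factor $\sqrt{\log N}$, where $N$ is the number of attack sets, and is not shown to be optimal. Kjellqvist \cite{Kjellqvist}, building on \cite{KR}, studies the error at a single terminal time for a finite set of models without unknown inputs. He expresses the optimal level through weights on the models and bounds it through pairs of models. To our knowledge, the counterpart of $H_\infty$ filtering, where errors accumulate over time, has not been solved under attacks at unknown locations.

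In this paper, we solve that problem for the root-mean-square (RMS) gain. We assume a constant attack set, the existence of the UIOs used in \cite{Yang}, and the regularity conditions on the noise in Assumption~\ref{as:noise}. The obstruction is a family of trajectories, one for each candidate attack set, that produce the same output. If this output is zero for a while and the trajectories later meet in one state, the opponent can repeat the pattern forever with unpredictable signs. Each such family imposes a linear inequality on the squared gains (Theorem~\ref{th:lower}). Our main result is that \emph{there is no other obstruction} (Theorem~\ref{th:upper}). To prove it, we build a linear filter for each weighting of the attack sets. The estimator records how far it has exceeded the error allowed under each set, and uses these excesses as weights. The multi-observer of \cite{Yang} takes over whenever the weighted filter moves too far from it. Examples show that the optimal gain can lie above the largest optimal UIO gain in the bank, or arbitrarily far below it.

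We borrow several tools. Lemma~\ref{lm:filter} is a finite-horizon form of Arveson's distance formula \cite{Arveson}. The weight update comes from Blackwell approachability \cite{Blackwell}, in the form familiar from regret matching \cite{Hart} and queueing \cite{Tassiulas}. Here the losses are unbounded and their scale is unknown, which Lemma~\ref{lm:block} has to handle. Section~\ref{sec:compute} uses Willems' storage functions \cite{Willems}, Maurey's sampling argument \cite{Pisier}, and the variance comparison behind Kirszbraun's theorem \cite{Kirszbraun}. We prove the versions that we need.

Section~\ref{sec:pre} states the problem. Section~\ref{sec:lower} defines the gain region and shows that no estimator improves on it. Section~\ref{sec:upper} constructs the estimator. Section~\ref{sec:compute} evaluates the region and gives examples, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}
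\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $\supp(v)$ for the set of indices of the nonzero entries of $v$. For a finite sequence, $\|v\|^2:=\sum_k|v(k)|^2$. For an infinite one,
\[
\rms(v)^2:=\limsup_{t\to\infty}\frac1t\sum_{k<t}|v(k)|^2.
\]
Given a probability vector $\pi$ and vectors or sequences $v_J$, we put $\bar v:=\sum_J\pi_Jv_J$. We often use the identities
\begin{align}
\sum_J\pi_J\|\zeta-v_J\|^2&=\|\zeta-\bar v\|^2+\sum_J\pi_J\|v_J-\bar v\|^2,\label{eq:var1}\\
\sum_J\pi_J\|v_J-\bar v\|^2&=\frac12\sum_{J,K}\pi_J\pi_K\|v_J-v_K\|^2.\label{eq:var2}
\end{align}

\subsection{System and Assumptions}
We study the system
\begin{equation}\label{eq:sys}
\left\{\begin{aligned}
x^+&=Ax+B(u+a)+Ed,\\
y&=Cx+Da+Fv,\\
z&=Lx,
\end{aligned}\right.
\end{equation}
with state $x\in\mathbb R^n$, known input $u$, attack $a\in\mathbb R^p$, and noise $w=(d,v)$. The signal to be estimated is $z$, and $L=I$ gives state estimation. Each channel $i\in\{1,\dots,p\}$ is either an actuator (column $i$ of $D$ is zero) or a sensor (column $i$ of $B$ is zero). The response to $u$ is known and can be subtracted, so we set $u=0$.

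Let $\J$ be a nonempty collection of subsets of $\{1,\dots,p\}$, and let $N:=\card(\J)$. The usual choice is all sets with at most $q$ elements.

\begin{assumption}\label{as:set}
There is a constant unknown set $W\in\J$ with $\supp(a(k))\subseteq W$ for all $k$. The attack is otherwise arbitrary and may depend on the noise.
\end{assumption}

\begin{assumption}\label{as:noise}
The matrix $[E,AE,\dots,A^{n-1}E]$ has rank $n$, and $F$ is invertible.
\end{assumption}

\begin{assumption}\label{as:uio}
There are $\kappa>0$ and $\lambda\in(0,1)$ with the following property. For each $S=J\cup K$ with $J,K\in\J$, there is a causal finite-dimensional LTI observer, initialized at zero, whose estimate satisfies
\begin{equation}\label{eq:uio}
|\hat x_S(k)-x(k)|^2\le\kappa\,m(k)
\end{equation}
whenever the attack is supported in $S$. Here
\[
m(k):=\lambda^k|x(0)|^2+\sum_{j=0}^k\lambda^{k-j}|w(j)|^2.
\]
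\end{assumption}

The UIOs of \cite{Yang} satisfy \eqref{eq:uio}, because their errors are outputs of Schur stable systems driven by $w$. Remark~\ref{rm:nec} shows that Assumption~\ref{as:uio} is necessary for our finite-time guarantee in the setting of that paper. Assumptions~\ref{as:set}--\ref{as:uio} are in force throughout.

An \emph{estimator} is any sequence of maps $(y(0),\dots,y(k))\mapsto\hat z(k)$. Its error is $e:=\hat z-z$. It \emph{attains} the gain vector $\gamma=(\gamma_J)_{J\in\J}\in[0,\infty)^{\J}$ if
\begin{equation}\label{eq:rms}
\rms(e)\le\gamma_W\rms(w)
\end{equation}
for every $W\in\J$, every attack supported in $W$, every $x(0)$, and every bounded $w$.

An \emph{$S$-trajectory} $\omega$ of length $T$ consists of $x(0)$ and of $a(k),w(k)$ for $0\le k<T$, with $\supp(a(k))\subseteq S$. It determines $y(k)$ and $z(k)$ for $k<T$, and the final state $x(T)$. It is \emph{silent} if its output is zero. We record two facts.

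\smallskip
\noindent\textbf{(f$_1$)} A silent $(J\cup K)$-trajectory satisfies $|x(k)|^2\le\kappa m(k)$ for $k<T$. Indeed, the observer in \eqref{eq:uio} returns zero.

\smallskip
\noindent\textbf{(f$_2$)} There is $c_1$ such that any states $\xi,\xi'$ are joined by a silent attack-free trajectory of length $n$ with $\|w\|^2\le c_1(|\xi|^2+|\xi'|^2)$. Indeed, we can steer with $d$ and take $v=-F^{-1}Cx$.

\subsection{The Base Multi-Observer}
Following \cite{Yang,Chong}, let $J^*(k)$ minimize
\[
\max_{K\in\J}|\hat x_J(k)-\hat x_{J\cup K}(k)|
\]
over $J\in\J$, with ties broken in a fixed order. Define $\check x(k):=\hat x_{J^*(k)}(k)$.

\begin{lemma}\label{lm:base}
For all $k\ge0$, $|\check x(k)-x(k)|^2\le9\kappa m(k)$.
\end{lemma}
\pf By \eqref{eq:uio}, the maximum for $J=W$ is at most $2\sqrt{\kappa m(k)}$. Hence $\check x(k)$ is within $2\sqrt{\kappa m(k)}$ of $\hat x_{J^*(k)\cup W}(k)$, which is within $\sqrt{\kappa m(k)}$ of $x(k)$. \epf

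\section{Limits on the Noise Gain}\label{sec:lower}
Let $\pi$ be a probability vector on $\J$. A \emph{family} of length $T$ with weights $\pi$ consists of one $J$-trajectory $\omega_J$ for each $J\in\supp(\pi)$, all with the same output $y$. Signals of $\omega_J$ carry the subscript $J$. The family is \emph{closed} if all its members start at zero and have the same final state.

We call $\tau\in\{0,\dots,T\}$ a \emph{silent time} if $y(k)=0$ for all $k<\tau$. For such a $\tau$, define
\begin{equation}\label{eq:spread}
\Delta_\tau:=\sum_{k<\tau}|\bar z(k)|^2+\sum_J\pi_J\|z_J-\bar z\|^2.
\end{equation}
By \eqref{eq:var1}, $\Delta_\tau$ is the minimum of $\sum_J\pi_J\|\zeta-z_J\|^2$ over sequences $\zeta$ that vanish before $\tau$.

Let $\Gamma_\pi$ be the set of $\gamma\in[0,\infty)^{\J}$ such that
\begin{equation}\label{eq:region}
\Delta_\tau\le\sum_J\pi_J\gamma_J^2\|w_J\|^2
\end{equation}
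for every closed family with weights $\pi$ and every silent time $\tau$ of that family. The \emph{gain region} is
\[
\Gamma:=\bigcap_\pi\Gamma_\pi.
\]
It is a closed set, and it is convex in the variables $\gamma_J^2$.

\begin{theorem}\label{th:lower}
Every gain vector attained by an estimator belongs to $\Gamma$.
\end{theorem}
\pf Let an estimator attain $\gamma$. Fix a closed family of length $T\ge1$ and a silent time $\tau$. We construct one infinite trajectory for each $J\in\supp(\pi)$, in periods of length $T$.

At time $iT$ all these trajectories have a common state $\xi_i$, with $\xi_0=0$. During period $i$, apply $s_i(a_J,w_J)$ to trajectory $J$, where $s_i\in\{-1,1\}$ is chosen below. Its state at time $iT+k$ is $A^k\xi_i+s_ix_J(k)$. Hence the output $CA^k\xi_i+s_iy(k)$ and the state $\xi_{i+1}$ do not depend on $J$. The estimator therefore returns the same sequence on all the trajectories.

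Put $\zeta(k):=\hat z(iT+k)-LA^k\xi_i$. For $k<\tau$, the outputs received so far do not depend on $s_i$, and neither does $\zeta(k)$. We can thus choose $s_i$ so that
\[
s_i\sum_{k<\tau}\zeta(k)^\top\bar z(k)\le0.
\]
By \eqref{eq:var1}, the weighted error energy in period $i$ is
\[
\|\zeta-s_i\bar z\|^2+\sum_J\pi_J\|z_J-\bar z\|^2\ge\Delta_\tau.
\]
Thus the errors $e_J$ satisfy $\sum_J\pi_J\rms(e_J)^2\ge\Delta_\tau/T$. The noise on trajectory $J$ is bounded and has mean square $\|w_J\|^2/T$. Applying \eqref{eq:rms} to each trajectory gives \eqref{eq:region}. \epf

\section{Weighted Multi-Observer Estimator}\label{sec:upper}
Fix $\gamma\in\Gamma$. We first work on one block of length $T\ge1$.

\subsection{Filters for Fixed Weights}
The trajectories that explain a block of data need not form a closed family. To account for this, we assign to a $J$-trajectory the cost
\begin{equation}\label{eq:cost}
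V_J(\omega):=\gamma_J^2\|w\|^2+M\big(|x(0)|^2+m(T-1)\big),
\end{equation}
where $M:=c_1(1+2\kappa|A|^2)\max_J\gamma_J^2$. The constant $M$ does not depend on $T$.

\begin{lemma}\label{lm:open}
Every family of length $T$, closed or not, satisfies
\begin{equation}\label{eq:open}
\Delta_\tau\le\sum_J\pi_JV_J(\omega_J)
\end{equation}
at each of its silent times. Moreover, if $J,K\in\J$ and a $J$-trajectory $\omega$ and a $K$-trajectory $\omega'$ have the same output, then
\begin{equation}\label{eq:two}
\|z-z'\|\le\sqrt{V_J(\omega)}+\sqrt{V_K(\omega')}.
\end{equation}
\end{lemma}
\pf Set $d_J(T-1)$ and the actuator entries of $a_J(T-1)$ to zero. This changes neither $y$ nor $z_J$, and it does not increase $V_J$. Now $x_J(T)=Ax_J(T-1)$. The difference $\omega_J-\omega_K$ is a silent $(J\cup K)$-trajectory, so (f$_1$) gives
\[
|x_J(T)-x_K(T)|^2\le2\kappa|A|^2(m_J+m_K)(T-1).
\]
By \eqref{eq:var2},
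\begin{equation}\label{eq:end}
\sum_J\pi_J|x_J(T)-\bar x(T)|^2\le2\kappa|A|^2\sum_J\pi_Jm_J(T-1).
\end{equation}

We now close the family using (f$_2$). Before $\omega_J$, insert a silent trajectory from $0$ to $x_J(0)$. After $\omega_J$, append the sum of the free response from $\bar x(T)$ and a silent trajectory from $x_J(T)-\bar x(T)$ to $0$. The extended trajectories have a common output and all end at $A^n\bar x(T)$. They form a closed family with silent time $n+\tau$, and its value of \eqref{eq:spread} is at least $\Delta_\tau$. The noise energy added to member $J$ is at most
\[
c_1|x_J(0)|^2+c_1|x_J(T)-\bar x(T)|^2.
\]
Thus \eqref{eq:region} and \eqref{eq:end} yield \eqref{eq:open}.

For $J\ne K$, apply \eqref{eq:open} with weights $(t,1-t)$ and $\tau=0$. This gives
\[
\|z-z'\|^2\le\frac{V_J(\omega)}{1-t}+\frac{V_K(\omega')}{t},
\]
and the infimum over $t\in(0,1)$ gives \eqref{eq:two}. For $J=K$, apply \eqref{eq:open} to the single silent trajectory $\omega-\omega'$ with $\tau=T$, and use that $\sqrt{V_J}$ is a seminorm. \epf

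\begin{lemma}\label{lm:filter}
For each $\pi$ there is a causal linear map $f_\pi$ on output sequences of length $T$ such that every family with weights $\pi$ and output $y$ satisfies
\begin{equation}\label{eq:filter}
\sum_J\pi_J\|f_\pi(y)-z_J\|^2\le\sum_J\pi_JV_J(\omega_J).
\end{equation}
\end{lemma}
\pf The families with weights $\pi$ form a finite-dimensional vector space $\mathcal X$. Let $\mathcal X_\tau$ be the subspace on which $\tau$ is a silent time. Define the quadratic form
\[
\Phi_0:=\sum_J\pi_J\big(V_J(\omega_J)-\|z_J-\bar z\|^2\big).
\]
Lemma~\ref{lm:open} says that
\begin{equation}\label{eq:nest}
\Phi_0\ge\sum_{k<\tau}|\bar z(k)|^2\quad\text{on }\mathcal X_\tau.
\end{equation}
We choose linear functions $f(k)$ of $y(0),\dots,y(k)$, one at a time, so that
\[
\Phi_\tau:=\Phi_0-\sum_{k<\tau}|f(k)-\bar z(k)|^2\ge0\quad\text{on }\mathcal X.
\]
For $\tau=0$ this is \eqref{eq:nest}. Suppose that it holds for some $\tau<T$.

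Since $\Phi_\tau$ is positive semidefinite, we can write $\mathcal X=\mathcal X_{\tau+1}\oplus\mathcal U$ with $\Phi_\tau$-orthogonal summands. Decompose a family accordingly as $\omega'+\omega''$. The map from a family to $(y(0),\dots,y(\tau))$ has kernel $\mathcal X_{\tau+1}$, so $\omega''$ is a linear function of these outputs. Define $f(\tau):=\bar z''(\tau)$. The earlier functions $f(k)$ vanish on $\omega'$. Therefore
\[
\Phi_{\tau+1}(\omega'+\omega'')=\Phi_\tau(\omega'')+\Phi_0(\omega')-\sum_{k\le\tau}|\bar z'(k)|^2,
\]
which is nonnegative by \eqref{eq:nest}. Finally, $\Phi_T\ge0$ is \eqref{eq:filter}, by \eqref{eq:var1}. \epf

\subsection{Updating the Weights}\label{sec:block}
Inequality \eqref{eq:filter} controls only an average over attack sets. Its right side can also be arbitrarily large, since a wrong set may need a very large noise to explain the data. The following procedure deals with both problems.

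Fix $\epsilon\in(0,1]$ and define
\begin{gather*}
\delta:=\frac{\epsilon}{30\sqrt T},\quad b:=\sqrt T\exp(1/\delta),\quad \beta:=\frac{\epsilon^2}{108N},\\
\alpha:=\frac{\epsilon\beta^2}{8N^3},\quad \mu:=\frac{\epsilon^2\alpha^2}{48N},\quad \eta:=\frac{\epsilon\mu}{3(1+b)^2}.
\end{gather*}
Let $\chi(t):=1$ for $0\le t\le1$, and $\chi(t):=\max\{0,1-\delta\ln t\}$ for $t>1$.

A block starts with a vector $Q\in[0,\infty)^{\J}$, which records the accumulated excess error under each attack set. It receives, sample by sample, an output $y$ and a reference estimate $g$.

\smallskip
\noindent\emph{Weights.} Let $Q_{\max}:=\max_JQ_J$ and $\theta:=\sqrt{\eta Q_{\max}}$. If $Q\neq0$, call $J$ \emph{active} when $Q_J\ge\beta Q_{\max}$. Let $\pi_J$ be proportional to $Q_J$ on the active sets and zero elsewhere. Then $\pi_J\ge\beta/N$ for every active $J$.

\smallskip
\noindent\emph{Estimate.} If $Q=0$, return $\zeta:=g$. Otherwise, put $h:=f_\pi(y)-g$ and return
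\begin{equation}\label{eq:est}
\zeta(k):=g(k)+\chi\big(|h(k)|/\theta\big)h(k).
\end{equation}
This rule is causal. Since $t\chi(t)\le\exp(1/\delta)$, it always satisfies
\begin{equation}\label{eq:clip}
\|\zeta-g\|\le b\theta.
\end{equation}

\noindent\emph{Update.} At the end of the block, compute for every $J\in\J$
\begin{align}
\ell_J&:=\sup_{\omega_J}\big\{\|\zeta-z_J\|^2-(1+\epsilon)V_J(\omega_J)\big\},\label{eq:loss}\\
Q_J^+&:=\max\{0,Q_J+\ell_J\}.\label{eq:update}
\end{align}
The supremum is over all $J$-trajectories with output $y$. They form a nonempty affine space, because $F$ is invertible.

\begin{lemma}\label{lm:block}
There is $c_2$, depending only on $\epsilon,T,N$, with the following property. Suppose that $y$ is the output of a $W$-trajectory $\omega$, with $W\in\J$, and that
\[
V_W(\omega)\le\nu,\qquad\|g-z\|^2\le\nu.
\]
Then all $\ell_J$ are finite, and
\begin{equation}\label{eq:inv}
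|Q^+|\le\max\{|Q|,c_2\nu\}.
\end{equation}
\end{lemma}
\pf \emph{Step 1: a bound that always holds.} Let $\omega_J$ have output $y$, and abbreviate $V_J(\omega_J)$ to $V_J$. By \eqref{eq:two},
\begin{equation}\label{eq:ref}
\|g-z_J\|\le\sqrt{V_J}+2\sqrt\nu.
\end{equation}
By Young's inequality, $\|\zeta-z_J\|\le\sqrt{V_J}+r$ implies
\begin{equation}\label{eq:young}
\|\zeta-z_J\|^2-(1+\epsilon)V_J\le-\frac\epsilon2V_J+\frac3\epsilon r^2.
\end{equation}
By \eqref{eq:clip} and \eqref{eq:ref}, we may always take $r=r_0:=2\sqrt\nu+b\theta$. The quadratic function in \eqref{eq:loss} is thus bounded above on an affine space, so it attains its supremum. From now on, $\omega_J$ denotes a maximizer.

Suppose that $\theta\le100\sqrt\nu/\epsilon$. Then $Q_{\max}=\theta^2/\eta$ and $r_0^2$ are both at most a constant times $\nu$. Since $Q_J^+\le Q_{\max}+3r_0^2/\epsilon$, we obtain $|Q^+|\le c_2\nu$ for a suitable $c_2$.

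In the remaining steps we assume $\theta>100\sqrt\nu/\epsilon$ and prove that $|Q^+|\le|Q|$.

\emph{Step 2: the cutoff nearly preserves \eqref{eq:filter}.} Put $\bar V:=\sum_J\pi_JV_J$. For a sequence $\xi$, let
\[
\mathcal D(\xi):=\Big(\sum_J\pi_J\|\xi-z_J\|^2\Big)^{1/2}.
\]
This function is convex and $1$-Lipschitz. The maximizers for the active sets form a family, so \eqref{eq:filter} and \eqref{eq:ref} give
\begin{equation}\label{eq:both}
\mathcal D(f_\pi(y))\le\sqrt{\bar V},\qquad\mathcal D(g)\le\sqrt{\bar V}+2\sqrt\nu.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\mathcal D(\zeta)\le(1+\epsilon/5)\sqrt{\bar V}.
\end{equation}
Let $H:=\max_k|h(k)|$. If $H\le\theta$, then $\zeta=f_\pi(y)$ and the claim holds.

If $H>\theta$, then $2\sqrt\nu\le\epsilon H/50$. Also, \eqref{eq:both} gives $H\le\|h\|\le2\sqrt{\bar V}+2\sqrt\nu$. Hence $H\le3\sqrt{\bar V}$. Put $\chi^*:=\chi(H/\theta)$. The function $\chi$ is $\delta$-Lipschitz in $\ln t$, so for $h(k)\ne0$,
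\[
\big|\chi(|h(k)|/\theta)-\chi^*\big|\,|h(k)|\le\delta|h(k)|\ln\frac{H}{|h(k)|}\le\delta H.
\]
Thus $\|\zeta-(g+\chi^*h)\|\le\delta\sqrt TH=\epsilon H/30$. The sequence $g+\chi^*h$ is a convex combination of $g$ and $f_\pi(y)$. By \eqref{eq:both},
\[
\mathcal D(\zeta)\le\sqrt{\bar V}+\frac{\epsilon H}{50}+\frac{\epsilon H}{30}\le(1+\epsilon/5)\sqrt{\bar V}.
\]
This proves \eqref{eq:claim}. Since $(1+\epsilon/5)^2\le1+\epsilon/2$, it follows that
\begin{equation}\label{eq:drift}
\sum_J\pi_J\ell_J\le-\epsilon\bar V/2.
\end{equation}

\emph{Step 3: the case $\bar V\le\alpha Q_{\max}$.} For any $K\in\J$, active or not, \eqref{eq:two} and \eqref{eq:claim} give
\begin{align*}
\|\zeta-z_K\|&\le\sum_J\pi_J\big(\|\zeta-z_J\|+\sqrt{V_J}\big)+\sqrt{V_K}\\
&\le3\sqrt{\bar V}+\sqrt{V_K}.
\end{align*}
Hence $\ell_K\le27\bar V/\epsilon\le2N\bar V/\beta$ by \eqref{eq:young}. For active $J$ we also have $\ell_J\ge-2V_J\ge-2N\bar V/\beta$. Consequently,
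\[
(Q_J^+)^2-Q_J^2\le\Big(\frac{2N\bar V}{\beta}\Big)^2+
\begin{cases}
2Q_J\ell_J,&J\text{ active},\\
54\beta Q_{\max}\bar V/\epsilon,&\text{otherwise}.
\end{cases}
\]
The active entries of $Q$ add up to at least $Q_{\max}$. Summing over $J$ and using \eqref{eq:drift}, we get
\[
|Q^+|^2-|Q|^2\le\frac{4N^3}{\beta^2}\bar V^2-\epsilon Q_{\max}\bar V+\frac\epsilon2Q_{\max}\bar V.
\]
The right side is nonpositive by the definition of $\alpha$.

\emph{Step 4: the case $\bar V>\alpha Q_{\max}$.} Put $\varrho:=\epsilon\alpha/4$, so that $\mu=\varrho^2/(3N)\le\varrho\le\beta$. Since $r_0\le(1+b)\theta$, inequality \eqref{eq:young} gives
\[
\ell_K\le-\epsilon V_K/2+\mu Q_{\max}\quad\text{for all }K\in\J.
\]
Thus each $Q_K^2$ increases by at most $3\mu Q_{\max}^2$. Some active $J$ has $V_J>\alpha Q_{\max}$. For this $J$, we have $\ell_J\le-\varrho Q_{\max}$ and $Q_J\ge\varrho Q_{\max}$. Hence $Q_J^2$ decreases by at least $\varrho^2Q_{\max}^2=3N\mu Q_{\max}^2$. Again $|Q^+|\le|Q|$. \epf

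\subsection{The Estimator}
We start a block at every time $s\ge0$, so that up to $T$ blocks run in parallel. For $0\le k<T$, block $s$ receives
\begin{align*}
y^s(k)&:=y(s+k)-CA^k\check x(s),\\
g^s(k)&:=L\check x(s+k)-LA^k\check x(s).
\end{align*}
It starts with a vector $Q(s)$, returns $\zeta^s$ as in Section~\ref{sec:block}, and passes its updated vector on as $Q(s+T)$. We initialize $Q(s):=0$ for $s<T$.

The estimate is $\hat z(k):=L\check x(k)$ for $k<T-1$. For $k\ge T-1$, it is the average
\begin{equation}\label{eq:final}
\hat z(k):=\frac1T\sum_{s=k-T+1}^{k}\big(\zeta^s(k-s)+LA^{k-s}\check x(s)\big).
\end{equation}
This estimator is causal and finite-dimensional. It uses no bound on $x(0)$, $w$, or $a$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:set}--\ref{as:uio} hold. Let $\gamma\in\Gamma$ and $\gamma_J'>\gamma_J$ for all $J\in\J$. For small enough $\epsilon$ and large enough $T$, there is $c$ such that the estimator \eqref{eq:final} satisfies
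\begin{multline}\label{eq:main}
\sum_{k=t_0}^{t_1}|e(k)|^2\le(\gamma_W')^2\sum_{k=t_0}^{t_1}|w(k)|^2\\
+c\Big(|x(0)|^2+\max_{k\le t_1}|w(k)|^2\Big)
\end{multline}
for all $W\in\J$, all attacks supported in $W$, all $x(0)$ and $w$, and all $0\le t_0\le t_1$. Consequently, $\Gamma$ is exactly the closure of the set of attainable gain vectors.
\end{theorem}
\pf By causality, we may set $w(k)=0$ for $k>t_1$. Let $\rho:=|x(0)|^2+\max_k|w(k)|^2$. Then $m(k)\le\rho/(1-\lambda)$ for all $k$.

The sequence $y^s$ is the output of the $W$-trajectory $\omega^s$ that starts at $x(s)-\check x(s)$ and is driven by the true attack and noise. By \eqref{eq:cost} and Lemma~\ref{lm:base},
\begin{multline}\label{eq:true}
V_W(\omega^s)\le\gamma_W^2\sum_{k=s}^{s+T-1}|w(k)|^2\\
+M\big(18\kappa m(s)+m(s+T-1)\big).
\end{multline}
Also, $g^s(k)-z^s(k)=L(\check x(s+k)-x(s+k))$. Hence Lemma~\ref{lm:block} applies to every block with the same $\nu=c_3\rho$, for a constant $c_3$ that does not depend on the signals. By induction, $|Q(s)|\le c_2\nu$ for all $s$.

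Let $e^s:=\zeta^s-z^s$. Since $\omega^s$ is admissible in \eqref{eq:loss} for $J=W$, the update \eqref{eq:update} gives
\begin{equation}\label{eq:tele}
\|e^s\|^2\le(1+\epsilon)V_W(\omega^s)+Q_W(s+T)-Q_W(s).
\end{equation}
In particular, $\|e^s\|^2\le(2+c_2)\nu$. Together with Lemma~\ref{lm:base}, this bounds each $|e(k)|^2$ by a constant times $\rho$. The first $T-1$ terms on the left of \eqref{eq:main} can therefore be absorbed into $c\rho$.

By convexity, the remaining terms add up to at most $T^{-1}\sum_{s=t_0}^{t_1}\|e^s\|^2$. Summing \eqref{eq:tele} and telescoping bounds this by
\[
\frac{1+\epsilon}{T}\sum_{s=t_0}^{t_1}V_W(\omega^s)+c_2\nu.
\]
Write $\mathcal W:=\sum_{k=t_0}^{t_1}|w(k)|^2$. The definition of $m$ gives $\sum_{s\ge t_0}m(s)\le(m(t_0)+\mathcal W)/(1-\lambda)$. Using \eqref{eq:true}, we conclude that the left side of \eqref{eq:main} is at most
\[
(1+\epsilon)\Big(\gamma_W^2+\frac{M(18\kappa+1)}{T(1-\lambda)}\Big)\mathcal W+c\rho.
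\]
Since $M$ does not depend on $T$, the coefficient of $\mathcal W$ is below $(\gamma'_W)^2$ for every $W$ once $\epsilon$ is small and $T$ is large. This proves \eqref{eq:main}.

For bounded noise, \eqref{eq:main} implies \eqref{eq:rms} with $\gamma'$ in place of $\gamma$. The last statement follows from Theorem~\ref{th:lower}, since $\Gamma$ is closed. \epf

By \eqref{eq:main}, the error is bounded when the noise is bounded, and it tends to zero when the noise is square summable. We do not claim an exponential rate.

\begin{remark}\label{rm:nec}
Let $L=I$, let $D=0$, and let $B$ have full column rank, as in \cite{Yang}. Write $B_S$ for the columns of $B$ in $S=J\cup K$. A UIO for $S$ exists if $CB_S$ has full column rank and $(A,B_S,C)$ has no invariant zero on or outside the unit circle \cite{Hautus,Valcher}.

Both conditions hold if any estimator satisfies \eqref{eq:main}, whatever its gains. Indeed, a silent noise-free $S$-trajectory is the difference of a $J$-trajectory from $x(0)$ and a $K$-trajectory from $0$, both noise-free and with the same output. Then \eqref{eq:main} gives $\sum_{k<T}|x(k)|^2\le c|x(0)|^2$. Taking $x(0)=0$ and $T=2$ gives the rank condition, and letting $T\to\infty$ excludes the zeros.
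\end{remark}

\section{Evaluation of the Gain Region}\label{sec:compute}
\subsection{Linear Matrix Inequalities}
Fix $\pi$, and let $\mathbf x$ stack the states $x_J$ for $J\in\supp(\pi)$. Consider the following conditions on quadratic forms $P_J$ and $R$. They are required for all $(x_J,a_J,w_J)$ with $\supp(a_J)\subseteq J$, where $x_J^+,y_J,z_J$ are given by \eqref{eq:sys}.

\smallskip
\noindent\textbf{(c$_1$)} Whenever $y_J=0$,
\[
P_J(x_J^+)-P_J(x_J)\le\gamma_J^2|w_J|^2-|z_J|^2.
\]
\textbf{(c$_2$)} Whenever all the $y_J$ are equal,
\[
R(\mathbf x^+)-R(\mathbf x)\le\sum_J\pi_J\big(\gamma_J^2|w_J|^2-|z_J-\bar z|^2\big).
\]
\textbf{(c$_3$)} $R(\mathbf x)\le\sum_J\pi_JP_J(x_J)$, and $R(\xi,\dots,\xi)\ge0$ for all $\xi$.

\smallskip
Each condition asks a quadratic form to be nonnegative on a fixed subspace. They are therefore Linear Matrix Inequalities (LMIs) in $P_J$, $R$, and $\gamma_J^2$. For an integer $r\ge2$, let $\Gamma^{(r)}$ be the intersection of the sets $\Gamma_\pi$ for which $r\pi$ has integer entries. There are at most $N^r$ such $\pi$, and each involves at most $r$ copies of the plant.

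\begin{theorem}\label{th:lmi}
Under Assumptions~\ref{as:set}--\ref{as:uio}, $\gamma\in\Gamma_\pi$ if and only if \emph{(c$_1$)--(c$_3$)} are feasible. Moreover,
\begin{equation}\label{eq:approx}
\sqrt{\tfrac{r}{r-1}}\;\Gamma^{(r)}\subseteq\Gamma\subseteq\Gamma^{(r)}.
\end{equation}
\end{theorem}
\pf Take a closed family with silent time $\tau$. Sum (c$_1$) with weights $\pi_J$ over $k<\tau$, and (c$_2$) over $k\ge\tau$. By \eqref{eq:var1}, the right sides add up to $\sum_J\pi_J\gamma_J^2\|w_J\|^2-\Delta_\tau$. The left sides add up to
\[
\sum_J\pi_JP_J(x_J(\tau))-R(\mathbf x(\tau))+R(\mathbf x(T)),
\]
which is nonnegative by (c$_3$). This proves sufficiency.

Conversely, let $\gamma\in\Gamma_\pi$. Define $P_J(\xi)$ as the infimum of the summed right side of (c$_1$) over silent $J$-trajectories from $0$ to $\xi$. Define $-R(\mathbf x)$ as the infimum of the summed right side of (c$_2$) over families that start at $\mathbf x$ and end in a common state. All lengths, including zero, are allowed. By (f$_2$), the infima are over nonempty sets.

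Pad the silent trajectories with initial zeros to equal length, and continue them with such a family. The result is a closed family. Thus \eqref{eq:region} shows that all the infima are finite and that $R(\mathbf x)\le\sum_J\pi_JP_J(x_J)$. Length zero gives $R(\xi,\dots,\xi)\ge0$. Adding one step gives (c$_1$) and (c$_2$).

For each fixed length $T\ge n$, the infima are finite partial minima of quadratic forms, so they are quadratic forms. They are nonincreasing in $T$, because we can pad with initial zeros or append a free response at no cost. Their finite limits $P_J$ and $-R$ are therefore quadratic forms.

For \eqref{eq:approx}, let $\gamma\in\Gamma^{(r)}$ and take a closed family with arbitrary weights $\pi$. Draw $r$ sets independently from $\pi$, and let $\hat\pi$ be their empirical distribution. The sampled members form a closed family, so they satisfy \eqref{eq:region} with weights $\hat\pi$. By \eqref{eq:var1} and \eqref{eq:var2}, the left side of that inequality is
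\[
\sum_J\hat\pi_J\sum_{k<\tau}|z_J(k)|^2+\frac12\sum_{J\ne K}\hat\pi_J\hat\pi_K\sum_{k\ge\tau}|(z_J-z_K)(k)|^2.
\]
The expectation of $\hat\pi_J$ is $\pi_J$, and that of $\hat\pi_J\hat\pi_K$ is $(1-1/r)\pi_J\pi_K$ for $J\ne K$. Taking expectations gives
\[
(1-1/r)\Delta_\tau\le\sum_J\pi_J\gamma_J^2\|w_J\|^2.
\]
This is the first inclusion. The second holds by definition. \epf

\subsection{Comparison with Unknown Input Observers}
For $S=J\cup K$, let $\phi_S$ be the least constant such that $\|z\|\le\phi_S\|w\|$ on all silent $S$-trajectories that start at zero. It is finite by (f$_1$). Theorems~\ref{th:lower} and~\ref{th:upper}, applied to the collection $\{S\}$, show that $\phi_S$ is the optimal gain when the attack is known to lie in $S$. This is the usual $H_\infty$ filtering level with unknown inputs in $S$.

Define $\sigma_S\le\phi_S$ in the same way, using only trajectories that also end at zero. Put
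\[
\psi_J:=\max_{K\in\J}\sigma_{J\cup K},\qquad\bar\phi:=\max_{J,K\in\J}\phi_{J\cup K}.
\]
Finally, let $\gamma_*:=\inf_{\gamma\in\Gamma}\max_J\gamma_J$ be the optimal worst-case gain.

\begin{theorem}\label{th:explicit}
Under Assumptions~\ref{as:set}--\ref{as:uio}, the following hold.
\begin{enumerate}
\item[(a)] For every $W\in\J$, $\inf_{\gamma\in\Gamma}\gamma_W=\max\{\phi_W,\psi_W\}$.
\item[(b)] The vector with entries $\sqrt{\phi_J^2+\psi_J^2}$ belongs to $\Gamma$.
\item[(c)] $\gamma_*\le\sqrt{3/2}\;\bar\phi$.
\end{enumerate}
\end{theorem}
\pf In a closed family, $\omega_J-\omega_K$ is silent and starts and ends at zero. Hence
\begin{equation}\label{eq:diff}
\|z_J-z_K\|\le\sigma_{J\cup K}\|w_J-w_K\|.
\end{equation}

(a) Let $\gamma\in\Gamma$. Families with one member and $\tau=T$ give $\gamma_W\ge\phi_W\ge\sigma_W$. Let $K\ne W$, and take a silent $(W\cup K)$-trajectory from zero to zero. Write it as a $W$-trajectory carrying all the noise minus a noise-free $K$-trajectory, both starting at zero. These form a closed family. With weights $(t,1-t)$ and $\tau=0$, inequality \eqref{eq:region} reads $t(1-t)\|z\|^2\le t\gamma_W^2\|w\|^2$. Letting $t\to0$ gives $\gamma_W\ge\sigma_{W\cup K}$. Thus $\gamma_W\ge g_0:=\max\{\phi_W,\psi_W\}$.

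For the reverse inequality, take a closed family with silent time $\tau$. Put $X:=\pi_W\|w_W\|^2$, with $X:=0$ if $\pi_W=0$, and $Y:=\sum_{J\ne W}\pi_J\|w_J\|^2$. Let $\zeta_K$ be $z_K$ with its first $\tau$ samples replaced by zero. Then $\Delta_\tau\le\sum_J\pi_J\|z_J-\zeta_K\|^2$ for each $K\in\supp(\pi)$. Moreover, $\|z_K-\zeta_K\|\le\phi_K\|w_K\|$, so \eqref{eq:diff} gives
\[
\|z_J-\zeta_K\|\le\psi_J\|w_J\|+2\bar\phi\|w_K\|.
\]
Fix $t\in(0,1/2]$. If $1-\pi_W\le t$, the choice $K=W$ gives
\[
\Delta_\tau\le(g_0^2+16\bar\phi^2t)X+2\bar\phi^2Y.
\]
Otherwise, some $K\ne W$ in $\supp(\pi)$ has $\|w_K\|^2\le Y/t$. For this $K$, Minkowski's inequality gives
\[
\sqrt{\Delta_\tau}\le g_0\sqrt X+\bar\phi\,(1+2/\sqrt t)\sqrt Y.
\]
Given $g_1>g_0$, choose $t$ small and then $g_2$ large. In both cases $\Delta_\tau\le g_1^2X+g_2^2Y$. So $\Gamma$ contains the vector with $\gamma_W=g_1$ and all other entries equal to $g_2$.

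(b) By convexity, the first term of \eqref{eq:spread} is at most $\sum_J\pi_J\phi_J^2\|w_J\|^2$. By \eqref{eq:var2} and \eqref{eq:diff}, the second is at most
\begin{equation}\label{eq:layer}
\frac12\sum_{J,K}\pi_J\pi_K\min\{\psi_J^2,\psi_K^2\}\|w_J-w_K\|^2.
\end{equation}
For any $\mathcal B\subseteq\supp(\pi)$, expanding the squares gives
\[
\frac12\sum_{J,K\in\mathcal B}\pi_J\pi_K\|w_J-w_K\|^2\le\sum_{J\in\mathcal B}\pi_J\|w_J\|^2.
\]
Take $\mathcal B=\{J\in\supp(\pi):\psi_J^2>t\}$ and integrate over $t>0$. This bounds \eqref{eq:layer} by $\sum_J\pi_J\psi_J^2\|w_J\|^2$.

(c) Put $Z:=\sum_J\pi_J\|w_J\|^2$. By \eqref{eq:diff}, the second term of \eqref{eq:spread} is at most $\bar\phi^2(Z-\|\bar w\|^2)$. Each $(\omega_J+\omega_K)/2$ is a $(J\cup K)$-trajectory from zero that is silent before $\tau$. Since $\bar z=\sum_{J,K}\pi_J\pi_K(z_J+z_K)/2$, the first term of \eqref{eq:spread} is at most
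\[
\frac{\bar\phi^2}{4}\sum_{J,K}\pi_J\pi_K\|w_J+w_K\|^2=\frac{\bar\phi^2}{2}(Z+\|\bar w\|^2).
\]
Hence $\Delta_\tau\le\frac32\bar\phi^2Z$. \epf

Part (a) gives the cost of protection when no attack occurs. If $\J$ consists of all sets with at most $q$ elements, the infimal attack-free gain among estimators with finite gains for all these sets is
\[
\max\Big\{\phi_\emptyset,\ \max_{\card(K)\le q}\sigma_K\Big\}.
\]
Part (b) shows that a single estimator comes within a factor $\sqrt2$, plus any margin, of all the values in (a) at once. In both examples below, $\J$ consists of the sets with at most one element.

\medskip
\noindent\textbf{Example 1:} The ratio $\gamma_*/\bar\phi$ can be arbitrarily small. For $\varepsilon>0$, take
\[
\left\{\begin{aligned}
x_1^+&=a_1+a_2+\varepsilon d_1,\\
x_2^+&=a_1-a_2+\varepsilon d_2,\qquad x_3^+=x_2,\\
y&=x+\diag(\varepsilon,1,\varepsilon)v,\qquad z=x_2.
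\end{aligned}\right.
\]
The assumptions hold with $\hat x_S=y$. On a silent trajectory from zero with at most one attacked actuator, $z(k)/\varepsilon$ is a signed sum of $v_1(k)$, $d_1(k-1)$, and $d_2(k-1)$ for $k\ge1$. Thus $\phi_J\le\sqrt3\,\varepsilon$ for $J\in\J$. On any silent trajectory that ends at zero, $z(k)=-\varepsilon v_3(k+1)$ for $k<T-1$, and $z(T-1)=0$. Thus $\psi_J\le\varepsilon$. Theorem~\ref{th:explicit}(b) gives $\gamma_*\le2\varepsilon$.

Now compare two trajectories from zero. One has $a_1(0)=1$ and $v_2(1)=-1$, the other has $a_2(0)=1$ and $v_2(1)=1$, and all other inputs vanish. Their outputs agree up to time $1$, while $z(1)=\pm1$. Their difference shows that $\bar\phi\ge1$.

Every estimator has error at least $1$ on one of these trajectories, each of which has unit noise energy. Hence, for small $\varepsilon$, the last term of \eqref{eq:main} cannot be dropped. Since $A$ is nilpotent, the bad trajectory can be repeated after a pause of any length. So every estimator that applies a fixed function to a window of recent outputs of fixed length has worst-case gain at least $1$, although the optimum is at most $2\varepsilon$.

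\medskip
\noindent\textbf{Example 2:} The constant $\sqrt{3/2}$ is sharp. Let $x_1,x_2\in\mathbb R^p$, let $\mathbf 1$ be the vector of ones, and take
\[
\left\{\begin{aligned}
x_1^+&=a+d/p,&x_2^+&=x_1,\\
y_1&=x_1+v_1,&y_2&=\mathbf 1^\top x_2+v_2/p,\\
z_1&=\mathbf 1^\top x_1/\sqrt2,\quad&z_2&=x_2.
\end{aligned}\right.
\]
The assumptions hold with $\hat x_S(k)=(y_1(k),y_1(k-1))$, where $y_1(-1):=0$. Consider a silent $S$-trajectory from zero of length $T\ge2$, with $\card(S)\le2$. For $k<T-1$,
\[
z_2(k+1)=-v_1(k),\qquad z_1(k)=-\frac{v_2(k+1)}{\sqrt2\,p}.
\]
At the last sample,
\[
\sqrt2\,z_1(T-1)=-\sum_{i\in S}v_{1,i}(T-1)+\frac1p\sum_{i\notin S}d_i(T-2).
\]
The terms in $v_1$ have total norm at most $\|v_1\|$, and the others have total norm at most $\|w\|/\sqrt p$. Hence $\bar\phi\le1+1/\sqrt p$.

Give each singleton $\{i\}$ the weight $1/p$. In its trajectory, let $a(0)$ and $-v_1(1)$ equal the $i$-th unit vector, with all other inputs zero. These trajectories form a closed family with $T=3$ and $\tau=2$. Each has unit noise energy, and $\Delta_2=\frac12+(1-\frac1p)$. Therefore $\gamma_*^2\ge\frac32-\frac1p$, and $\gamma_*/\bar\phi\to\sqrt{3/2}$ as $p\to\infty$.

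For a closed family with two members, the mean trajectory is itself a $(J\cup K)$-trajectory. The first term of \eqref{eq:spread} is then at most $\bar\phi^2\|\bar w\|^2$, and the proof of Theorem~\ref{th:explicit}(c) gives $\Delta_\tau\le\bar\phi^2Z$. Thus, for large $p$, families with only two members do not yield the optimal gain.

\section{Conclusion}\label{sec:end}
For LTI systems with a fixed unknown set of attacked actuators and sensors, under the stated noise and observer assumptions, we have determined the closure of the set of RMS gain vectors attained by deterministic causal estimators. A weighted multi-observer approaches every point of this region without knowing the size of the noise, and finitely many LMIs approximate the region to any relative accuracy. The construction still uses a combinatorial bank of observers. Its transient constant has not been optimized, and our bound on it grows rapidly as the gains approach the boundary of the region.

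\end{document}
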